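# Limits of Splitting and Merging for Multi–Directional Context Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Every valid context set in one or two directions is generated by splitting contexts one symbol at a time. In three or more directions this fails, but every valid set can be generated if sibling contexts may also be merged. We study how many operations are needed for a set of $N$ contexts of depth $k$ over a fixed alphabet. In three directions, $O(k^2N)$ operations suffice. In four, the worst case is $N^{4/3}$, up to a factor polynomial in $k$. Our main result is that no fixed exponent serves all numbers of directions: for each sufficiently large fixed $m$, some $m$–directional sets require $N^{\Omega(\log\log m)}$ operations. This bound persists under any finite collection of additional splitting or replacement rules, and it holds for acyclic graphs that find the context by reading and discarding symbols. As an application, unsatisfiable hitting formulas do not all have resolution refutations of polynomial size.**

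## I. Introduction

We begin with the multi–directional framework of Ordentlich, Weinberger, and Weissman [1], [2]. Fix an alphabet $\mathcal X=\{0,\dots,q-1\}$, $q\ge2$. An $m$–directional *context* $\mathbf s=(s_1,\dots,s_m)$ is a tuple of finite strings. Its *cell* $\mathcal P(\mathbf s)$ consists of the tuples of infinite sequences with these prefixes. A finite context set $\mathcal S$ is *valid* if its cells partition $(\mathcal X^\infty)^m$. Its *depth* is the length of its longest string. The tuple of empty strings is the *root*. The $q$ *children* of a context in a given direction are obtained by appending one symbol to that component.

For $m\le2$, a valid set is the leaf set of a tree in which each internal node is split into its children in one direction [1, Lemma 2.1]. A set of $N$ contexts is thus generated by fewer than $N$ local operations. For $m=3$, a five–element counterexample is given in [1], and the authors ask for the smallest collection of splittings that would restore the representation.

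In this work, we examine how far that representation can be extended. Finitely many splittings are not enough (Example 2.1), so we admit merges as well. These restore a nearly linear representation for $m=3$, while for $m=4$ the exponent of $N$ is $4/3$, in both cases up to factors polynomial in the depth (Section III). In general the exponent is unbounded, and grows at least in proportion to $\log\log m$ (Section IV). This last statement holds even if it suffices to generate a refinement of $\mathcal S$, and even if intermediate contexts may overlap. Our results concern the size of representations, rather than the running time of pruning algorithms.

The closest earlier bounds concern trees, or overlapping boxes. Hershberger, Suri, and Tóth [3] show that the worst–case size of a tree of axis–parallel cuts refining a subdivision into $N$ boxes is $\Theta(N^{4/3})$ in dimension three. In higher dimensions, their lower bound exponents approach the golden ratio. Ambainis, Kokainis, and Kothari [4] obtain a nearly quadratic gap between decision tree depth and subcube partition complexity. Neither bound allows merges. Abo Khamis, Ngo, Ré, and Rudra [5] study geometric resolution, which corresponds to the graphs of Section II. Their lower bounds with growing exponent are for covers, where the boxes need not be disjoint.

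In proof complexity, disjoint covers appear as unsatisfiable hitting formulas, and Peitl and Szeider [6] asked whether these are hard for resolution. Filmus et al. [7] proved quasi–polynomial upper and lower bounds for tree–like resolution, and left open whether general resolution always has refutations of polynomial size. Section V shows that it does not.

## II. Split–merge representations: Definition and structure

A context set *refines* another if each of its cells lies in a cell of the other. The following padded form of the counterexample in [1] is essentially the rod arrangement in [8].

*Example 2.1:* Let $q=2$, and take the contexts
$$(u0,v0,\emptyset),\quad(u1,\emptyset,w0),\quad(\emptyset,v1,w1),\quad(u1,v0,w1),\quad(u0,v1,w0)$$
for all $u,v,w\in\mathcal X^t$. Suppose that this valid set refines a valid set of depth at most $t$. Any cell of the latter contains some $\mathcal P(u,v,w)$. It therefore meets, and hence contains, the cells of the first three contexts displayed, so it is the cell of the root. Thus the first nontrivial splitting in any tree for this set has depth greater than $t$. No finite collection of splittings serves for all $t$.

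A *move* replaces a context by its children in one direction (a *split*), or does the reverse (a *merge*). Let $D(\mathcal S)$ be the least number of moves leading from the root to a valid set $\mathcal S$. If $\mathcal S$ has depth $k$, both it and the root can be split into $(\mathcal X^k)^m$, so $D(\mathcal S)\le2q^{mk}$. Further rules of bounded size change $D$ by at most a constant factor.

*Lemma 2.2:* If $\mathcal S$ and $\mathcal S'$ are valid and $|\mathcal S\setminus\mathcal S'|,|\mathcal S'\setminus\mathcal S|\le b$, then they are joined by at most $4bq^{mb}$ moves.

*Proof:* A valid set with at most $b$ members has depth less than $b$. Indeed, through a cell with a component of length $k$, a line in that direction meets at least $k+1$ cells. Inside each cell of $\mathcal S\setminus\mathcal S'$, the set $\mathcal S'$ induces a copy of a valid set with at most $b$ members. Hence $\mathcal S$ is within $2bq^{mb}$ moves of the common refinement of the two sets, and so is $\mathcal S'$. □

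Our main lower bound applies to a more liberal representation. A *context graph* for $\mathcal S$ is a finite directed acyclic graph whose nodes are labeled by contexts, one of them by the root, subject to two conditions.

1. The cell of each sink lies in a cell of $\mathcal S$.
2. For every other node, there is a direction in which the cell of each child of its label lies in the cell of some successor.

Such a graph finds the current context by reading one symbol at a time, with the option of discarding symbols it has read. Let $G(\mathcal S)$ be the least number of nodes in a context graph for $\mathcal S$.

*Lemma 2.3:* If a valid set $\mathcal S'$ refines $\mathcal S$, then $G(\mathcal S)\le1+qD(\mathcal S')$.

*Proof:* Follow a shortest sequence of moves from the root to $\mathcal S'$, making a new node whenever a context is created. A context that is split points to its children, and merged contexts point to their parent. Edges go forward in time, and the sinks are the members of $\mathcal S'$. □

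## III. Three and four directions

In this section, $k\ge1$ and implied constants depend only on $q$. A *tiling* is a finite set of contexts with disjoint cells, and its *region* is their union. We write a context as $(u,\mathbf r)$, where $u$ is its first component. The *layer* of a tiling $A$ at $u$ is $A_u=\{\mathbf r:(u,\mathbf r)\in A\}$.

We first compare two tilings of one region. The division into heavy and light strings is a standard balancing device, also used in [5].

*Lemma 3.1:* Let $A$ and $B$ be $d$–directional tilings of the same region, of depth at most $k$, and let $n=|A|+|B|$. They are joined by $O(n)$ moves if $d=1$, by $O(k^2n)$ moves if $d=2$, and by $O(k^5n^{3/2})$ moves if $d=3$.

*Proof:* For $d=1$, merging as long as possible turns either tiling into the set of maximal cells in the region.

For $d=2,3$, let $n_u$ count the contexts of $A$ and $B$ whose first component properly extends $u$. Then $\sum_un_u\le kn$. Put $\theta=n$ if $d=2$, and $\theta=\sqrt n$ if $d=3$. Call $u$ *heavy* if $n_u>\theta$, and *light* otherwise. Prefixes of heavy strings are heavy, and there are at most $kn/\theta$ heavy strings. We apply two phases to each tiling.

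First, split in the first direction until all first components are light. This takes at most $kn^2/\theta$ moves.

Second, process the light strings $u$ with $n_u>0$, in order of decreasing length. In each of the other $d-1$ directions, take the smallest complete $q$–ary tree whose nodes include the corresponding components of the $n_u$ contexts. The product of the leaf sets is a grid of size $O((kn_u)^{d-1})$. Each member of a layer at a child of $u$ is either original or belongs to the grid of that child, so its components are nodes of these trees. Split all these members down to the grid of $u$. Whenever a grid element occurs in all $q$ layers, merge its copies into the layer at $u$. This phase takes
$$O\Big(\sum_{u\text{ light}}(kn_u)^{d-1}\Big)=O(k^dn\theta^{d-2})$$
moves.

Now fix a line in the first direction. The first components of the contexts meeting it are light, and do not include all children of any light string. They are therefore the prefix–minimal light strings whose cells, on this line, lie in the region. This description is the same for both tilings, so their layers at each $u$ now have the same region. The two tilings have total size $O(k^2n)$ for $d=2$, and $O(k^3n^{3/2})$ for $d=3$, and their depth is still at most $k$. Applying the case $d-1$ to each layer completes the proof. □

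*Theorem 3.2:* Let $\mathcal S$ be valid, with $N$ contexts and depth at most $k$. Then $D(\mathcal S)=O(k^2N)$ if $m=3$, and $D(\mathcal S)=O(k^5N^{4/3})$ if $m=4$.

*Proof:* We reduce $\mathcal S$ to the root. Suppose that the layers at all proper extensions of the children of $u$ are empty. By validity, the $q$ layers $\mathcal S_{ux}$ have the same region, namely the part left uncovered by the layers at $u$ and its prefixes. To *eliminate* $u$, transform each of these layers into the smallest of them by Lemma 3.1, and merge the $q$ copies.

If these layers have $n$ members in all, the elimination reduces the number of contexts by at least $n/2$. The values of $n$ over any sequence of eliminations thus sum to at most $2N$.

For $m=3$, eliminate all strings in order of decreasing length, at a total cost of $O(k^2N)$. What remains is a valid bi–directional set, which Lemma 3.1 reduces to the root.

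For $m=4$, call $u$ heavy if more than $N^{2/3}$ contexts of $\mathcal S$ have a first component properly extending $u$. Eliminate only the other strings. Each elimination has $n\le N^{2/3}$, so together they cost $O(k^5N^{4/3})$. The heavy strings are the internal nodes of a tree with $O(kN^{1/3})$ leaves, and every remaining first component is a node of this tree. Split until all first components are leaves, using $O(kN^{4/3})$ moves. The layer at each leaf is then a valid three–directional set with at most $N$ members. Reduce each layer in $O(k^2N)$ moves, and merge the leaves. □

The exponent $4/3$ is optimal. The proof uses a perfect matching of the four–cube in which no two edges form a square. Matchings of this kind go back to Perezhogin (see [9]).

*Theorem 3.3:* There are valid four–directional sets of arbitrarily large size $N$, and depth $O(\log N)$, with $D(\mathcal S)=\Omega(N^{4/3})$.

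*Proof:* The eight patterns
$$10{*}0,\quad{*}100,\quad0{*}10,\quad01{*}1,\quad{*}011,\quad1{*}01,\quad000{*},\quad111{*}$$
partition $\{0,1\}^4$, and any two differ in at least two positions. Form $\mathcal S$ by replacing, in all possible ways, each $*$ by the empty string, each $0$ by a string of length $t+1$ ending in $0$, and each $1$ by a string of length $t+1$ not ending in $0$. This set is valid, and $N=\Theta(q^{3t})$.

Fix $\mathbf u\in(\mathcal X^t)^4$. The *trace* of a context is the set of $x\in\{0,1\}^4$ for which $(u_ix_i000\cdots)_{i=1}^4$ lies in its cell. The nonempty traces of $\mathcal S$ are the eight patterns. In a sequence of moves from $\mathcal S$ to the root, consider the first move that changes this collection.

It is not a merge, since two siblings with nonempty traces give patterns that agree in three positions. It is therefore a split that divides a trace into single points. All four components of the resulting contexts are longer than $t$, so the move determines $\mathbf u$. Distinct choices of $\mathbf u$ thus require distinct moves, and $D(\mathcal S)\ge q^{4t}$. □

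## IV. The general multi–directional case

*Theorem 4.1:* Fix $q\ge2$, an integer $L\ge1$, and $m\ge2^{8^{L+2}}$. There are valid $m$–directional sets $\mathcal S$ of arbitrarily large size $N$, and depth $O(\log N)$, with
$$G(\mathcal S)=\Omega(N^{L/33}).$$
The implied constants depend only on $q$ and $L$.

For large $m$, this gives an exponent of at least $(\log_2\log_2m-9)/99$. By Lemmas 2.2 and 2.3, the same order of growth bounds from below the number of steps needed to generate any refinement of $\mathcal S$ with any fixed finite collection of replacement rules.

**Reduction to a finite problem.** Let $\Gamma=\prod_v\Sigma_v$ be a finite product of finite alphabets, in which each variable $v$ has a positive integer weight $w_v$. A *box* is obtained by fixing some variables, and its *weight* is the sum of their weights. Following the characterization of resolution width in [10], we call a family $\mathcal H$ of boxes a *$\sigma$–strategy* if:

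1. $\Gamma\in\mathcal H$, and $\mathcal H$ is closed under unfixing variables;
2. whenever $B\in\mathcal H$ has weight less than $\sigma$ and leaves $v$ unfixed, fixing $v$ to some value gives a member of $\mathcal H$.

*Lemma 4.2:* Suppose that $\Gamma$ has at most $m$ variables, a partition $\Pi$ into boxes of weight at most $\kappa$, and a $\sigma$–strategy $\mathcal H$ with no member contained in a box of $\Pi$. Then, for $t\ge1$, there is a valid $m$–directional set $\mathcal S_t$ of depth $O(t)$ with
$$q^t\le|\mathcal S_t|=O(q^{t\kappa}),\qquad G(\mathcal S_t)\ge q^{t\sigma}.$$

*Proof:* Assign one direction to each variable. Choose $p$ and surjections $\varphi_v:\mathcal X^p\to\Sigma_v$, with right inverses $\psi_v$. For each $C\in\Pi$, include in $\mathcal S_t$ all contexts of the following form. If $C$ fixes $v$, component $v$ is an arbitrary string of length $tw_v$ followed by a $\varphi_v$–preimage of the fixed value. All other components are empty. This set is valid, and the size and depth bounds follow, since $\Pi\ne\{\Gamma\}$.

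Take a context graph for $\mathcal S_t$, and fix *pads* $u_v\in\mathcal X^{tw_v}$. Map $x\in\Gamma$ to the point $\iota(x)$ with components $u_v\psi_v(x_v)000\cdots$, and with zeros in the unused directions. Say that $B\in\mathcal H$ *tracks* $\mathbf s$ if $\iota(B)\subseteq\mathcal P(\mathbf s)$ and $B$ fixes exactly the variables with $|s_v|>tw_v$. The root is tracked by $\Gamma$. No sink is tracked, since the tracking box would lie in a box of $\Pi$.

Suppose that a node $\mathbf s$ is tracked by a box $B$ of weight less than $\sigma$. If the node reads a direction $v$ with $|s_v|=tw_v$, extend $B$ to $v$ within $\mathcal H$. In all cases the next symbol is now constant on $\iota(B)$, so $B$ tracks a child of $\mathbf s$. Move to a successor whose cell contains that child's cell. Unfixing the variables whose components no longer extend beyond the pads gives a box that tracks this successor.

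As the graph is finite and acyclic, this walk reaches a node tracked by a box of weight at least $\sigma$. The label of that node specifies at least $t\sigma$ pad symbols. Any one node can therefore serve for at most a fraction $q^{-t\sigma}$ of the choices of pads. □

It remains to make $\sigma/\kappa$ large. We shall repeatedly add a fixed amount to $\sigma$ while hardly increasing $\kappa$.

**Quorums.** The next lemma is an explicit variant of the hypergraph idea used by Balodis et al. [11] to separate certificate complexities.

*Lemma 4.3:* Let $\ell\ge4$ be a power of two. There are a set $V$ of size $2\ell^3$ and a family of *quorums* $Q=(W_Q,R_Q)$, with $W_Q,R_Q\subseteq V$, such that:

(a) $|W_Q|\le\ell^2$ and $|R_Q|\le2\ell^2$;

(b) for all $Q,Q'$, either $W_Q$ meets $R_{Q'}$ or $W_{Q'}$ meets $R_Q$;

(c) every subset of $V$ of size at most $\ell^3/4$ is disjoint from some $W_Q$.

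*Proof:* Give each of the $\ell^2$ points and $\ell^2$ nonvertical lines of $\mathbb F_\ell^2$ its own *row* of $\ell$ elements. These rows form $V$. A quorum is specified by a line $g$, a set $U\supseteq g$ of at most $\ell^2/2$ points, and a set $W_Q$ consisting of one element from the row of $g$ and one from the row of each point outside $U$. Let $R_Q$ be the union of the rows of the points of $g$ and the rows of the lines contained in $U$.

Any $\ell$ distinct lines cover at least $\ell+(\ell-1)+\dots+1>\ell^2/2$ points. Thus $U$ contains fewer than $\ell$ lines, and (a) follows.

For (b), if $g'\subseteq U$, then $W_{Q'}$ meets $R_Q$ in the row of $g'$. Otherwise, $W_Q$ meets $R_{Q'}$ in the row of a point of $g'\setminus U$.

For (c), the given subset contains at most $\ell^2/4$ whole rows. Choose a line $g$ whose row is not among them, and let $U$ consist of $g$ and the points whose rows are. Then $|U|\le\ell+\ell^2/4\le\ell^2/2$, and $W_Q$ can be chosen outside the subset. □

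**The recursion.** Fix $M\ge2$, and consider a function $f:\Gamma\to\{0,\dots,M\}$ and a bound $\lambda$. For $1\le j\le M$, a *key for $j$* is a box of weight at most $\lambda$ on which $f=j$. A box is *open* if it meets a key for every such $j$. A *$(\kappa,\sigma,\lambda)$–system* consists of $\Gamma$, $f$, and

- a partition $\Pi$ into boxes of weight at most $\kappa$, on each of which $f$ is constant;
- a $\sigma$–strategy $\mathcal H$ consisting of open boxes.

Since $f$ is not constant on an open box, no member of $\mathcal H$ lies in a box of $\Pi$. A system remains one if $\kappa$ or $\lambda$ is increased.

*Lemma 4.4:* Given a $(\kappa,\sigma,\lambda)$–system with $\mu$ variables and $\lambda$ a positive integer, let $\ell\ge4$ be a power of two with $3\ell^3\le M$. Put $h=\lambda\ell^3/4$ and $n=h+5\ell^3+1$. Then there is a system with $n\mu+5\ell^3$ variables and parameters
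$$\kappa'=\max(\kappa+8\ell^2\lambda,\ 32h),\qquad\sigma'=\sigma+h,\qquad\lambda'=8\ell^2\lambda.$$

The new function selects one of $n$ copies of $f$. Unless a box spends weight $h$ outside the selected copy, the strategy can retire that copy and select an untouched one. A copy is retired by recording a key at the address given by its output, in the manner of the cheat sheets of [12], [4].

*Proof:* The new space has $n$ copies $x_1,\dots,x_n\in\Gamma$, with their original weights, and two kinds of additional variables, each of weight $\lambda$.

- There is one *ballot* for each element of the set $V$ of Lemma 4.3. It is blank, or holds a *ticket* $(a,Q)$, where $1\le a\le n$ and $Q$ is a quorum.
- There are *registers* numbered $1,\dots,3\ell^3$. Register $j$ is blank, or holds a pair $(a,K)$, where $1\le a\le n$ and $K$ is a key for $j$.

In either case we say that the variable *names* $a$. Copy $a$ is *retired* if some register holds $(a,K)$ with $x_a\in K$. Only register $f(x_a)$ can do so.

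A ticket $(a,Q)$ *wins* if all ballots in $W_Q$ hold it, copy $a$ is not retired, and every other ticket on a ballot in $R_Q$ names a retired copy. At most one ticket wins: of two winners, one would appear in the set $R_Q$ of the other by Lemma 4.3(b), and would thus name a retired copy. Set $f'=f(x_a)$ if $(a,Q)$ wins, and $f'=0$ if no ticket wins.

*The partition.* To each point $\omega$ we assign a box $C(\omega)$, by fixing certain variables to their values in $\omega$.

If no ticket wins, fix all ballots and registers. For each register holding a pair $(b,K)$, also fix the variables of copy $b$ that occur in $K$. These values determine which copies are retired, so no ticket wins anywhere in $C(\omega)$. The weight is at most $8\ell^3\lambda=32h$.

If $(a,Q)$ wins, fix the following:

1. the ballots in $W_Q\cup R_Q$;
2. for each other ticket in $R_Q$, the register that retires its copy, and the variables of that copy occurring in the recorded key;
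3. in copy $a$, the variables fixed by the box of $\Pi$ containing $x_a$;
4. register $f(x_a)$, if it exists, and, if it holds a pair $(a,K)$, the variables of copy $a$ occurring in $K$.

Items 3 and 4 determine $f(x_a)$ and ensure that $a$ is not retired. With items 1 and 2, they ensure that the same ticket wins throughout $C(\omega)$. The weight is at most
$$3\ell^2\lambda+4\ell^2\lambda+\kappa+2\lambda\le\kappa+8\ell^2\lambda.$$

In both cases $f'$ is constant on $C(\omega)$, and $C(\omega')=C(\omega)$ for every $\omega'\in C(\omega)$. These boxes therefore form the required partition.

*The strategy.* Call an assignment $z$ to all variables outside copy $a$ *ready for $a$* if no register names $a$ and, for some $Q$, the ballots in $W_Q$ hold $(a,Q)$, while every other ballot is blank or names a retired copy. Then $(a,Q)$ wins at $(x_a,z)$ for every $x_a$.

Let $\mathcal H'$ consist of the boxes that can be written as $B=B_a\times B'$, where $B_a\in\mathcal H$ is a box in some copy $a$, and $B'$ contains an assignment $z$ ready for $a$. Ready assignments exist, since all registers and all ballots outside $W_Q$ can be left blank. Hence $\mathcal H'$ contains the whole space. It is also closed under unfixing variables.

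To see that $B$ is open, take $1\le j\le M$, a key $K$ for $j$ meeting $B_a$, and $x_a\in K\cap B_a$. At the point $(x_a,z)$, fix items 1 and 2, the variables of $K$ in copy $a$, and register $j$ if it exists. This register does not name $a$, so $f'=j$ on the resulting box. That box meets $B$ and has weight at most $7\ell^2\lambda+2\lambda\le\lambda'$.

Finally, let $B$ have weight less than $\sigma+h$, and let $v$ be unfixed. Suppose first that $B_a$ has weight less than $\sigma$. We then fix $v$ according to $\mathcal H$ if it belongs to copy $a$, and according to $z$ if it does not.

Otherwise, $B'$ has weight less than $h$. It fixes fewer than $\ell^3/4$ ballots and registers, and involves fewer than $h$ copies. We modify $z$ in three steps.

1. Choose a register $j$ that is unfixed in $B$ and does not, in $z$, retire a copy named on a ballot. Fewer than $\ell^3/4+2\ell^3$ registers are excluded, so one exists. As $B_a$ is open, there are a key $K$ for $j$ and a point $x_a\in K\cap B_a$. Assign this point to copy $a$, and write $(a,K)$ in register $j$.
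2. Choose a copy $b$ that is not named in $z$, has no variable fixed in $B$, and does not contain $v$. At most $5\ell^3+h<n$ copies are excluded, and $a$ is among them.
3. By Lemma 4.3(c), choose $Q'$ such that $B$ fixes no ballot of $W_{Q'}$. Write $(b,Q')$ on these ballots.

Let $z'$ be the resulting assignment outside copy $b$. It is consistent with $B$, and no register names $b$. Each ballot outside $W_{Q'}$ is blank, or names $a$, which is now retired, or names a copy that was retired in $z$ and remains so.Thus $z'$ is ready for $b$. The component of $B$ in copy $b$ is $\Gamma\in\mathcal H$, so fixing $v$ according to $z'$ gives a member of $\mathcal H'$. □

*Proof of Theorem 4.1:* For $0\le i\le L$, put
$$\ell_i=2^{4^{L-i+1}},\qquad\lambda_i=(\ell_0/\ell_i)^3,$$
and let $M=3\ell_0^3$ and $h=\ell_0^3/4$. Start with a single variable of weight $1$ and alphabet $\{1,\dots,M\}$, with $f$ the identity and $\mathcal H=\{\Gamma\}$. This is a $(1,0,\lambda_0)$–system.

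Apply Lemma 4.4 with $\ell=\ell_i$ and $\lambda=\lambda_i$, for $i=0,\dots,L-1$. The steps can be chained because $\ell_i=\ell_{i+1}^4$ and $\ell_{i+1}\ge16$, so that
$$\lambda_{i+1}=\ell_{i+1}\ell_i^2\lambda_i\ge8\ell_i^2\lambda_i.$$
Each step adds $\lambda_i\ell_i^3/4=h$ to $\sigma$. Since $\lambda_L=h/1024$, the final system has
$$\sigma=Lh,\qquad\kappa\le32h+\sum_{i=1}^L\lambda_i\le33h. \tag{1}$$
Each step multiplies the number of variables by at most $11\ell_0^3\le\ell_0^4$. Their final number is thus at most $\ell_0^{4L}=2^{L4^{L+2}}\le m$. Lemma 4.2 completes the proof. □

We have not optimized the constants. The true growth of the exponent with $m$ is left open.

## V. Application to hitting formulas

An *unsatisfiable hitting formula* is a CNF formula in which every truth assignment falsifies exactly one clause. Equivalently, it is a valid binary context set of depth at most one, with one direction per variable. Resolution may use the bits in any order, so the padding of Lemma 4.2 does not apply. We replace it by secret sharing, followed by the random restriction argument of Alekhnovich and Razborov (see [13]).

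*Theorem 5.1:* For every $c>0$, there are unsatisfiable hitting formulas with arbitrarily many clauses $N$ such that every resolution refutation has at least $N^c$ clauses.

*Proof:* By (1), take a system with $\sigma\ge10c\kappa$. Choose $p\ge1$ and surjections $\varphi_v:\mathbb F_2^p\to\Sigma_v$, and let $t$ be a multiple of $2^p$. Represent $v$ by $tw_v$ bits, labeled by the vectors of $\mathbb F_2^p$, each vector equally often. The value of $v$ is $\varphi_v$ of the sum of the labels of the bits equal to $1$. If fewer than half of these bits are assigned, the remaining labels lie in no proper subspace, so every value of $v$ is still possible.

For each $C\in\Pi$, consider the assignments to the bits of its fixed variables that produce the prescribed values. Let $F$ have one clause forbidding each such assignment. Then $F$ is an unsatisfiable hitting formula, with at most $t\kappa$ literals per clause.

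We claim that every refutation of $F$ has a clause with at least $t\sigma/2$ literals. Suppose not, and walk backward from the empty clause. Let $\alpha$ be the partial assignment falsifying the current clause, and call $v$ *committed* if $\alpha$ assigns at least half of its bits. We maintain a box $B\in\mathcal H$ fixing exactly the committed variables, together with an extension of $\alpha$ to all their bits that produces the values in $B$. By assumption, $B$ has weight less than $\sigma$.

At a resolution step, assign the pivot bit as follows. If its variable is committed, use the stored extension. If the variable is about to become committed, extend $B$ within $\mathcal H$, complete the variable's bits to produce the chosen value, and use this completion. Otherwise, choose arbitrarily. Pass to the falsified premise, and unfix the variables that are not committed there. The walk ends at a clause of $F$, where $B$ lies in a box of $\Pi$. This contradiction proves the claim.

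Now replace each bit by the sum modulo $2$ of two new bits. Replace each forbidden assignment by all the assignments to the corresponding pairs that produce it. The result $F^\oplus$ is an unsatisfiable hitting formula with at most $2t\kappa$ literals per clause. Its number of clauses therefore satisfies $N\le4^{t\kappa}$, and tends to infinity with $t$.

In each pair, independently, set a randomly chosen bit to a random value. This turns a refutation of $F^\oplus$ into one of $F$, up to renaming literals. By the claim, some clause involving at least $t\sigma/2$ pairs is not satisfied by the restriction. For any given such clause, this has probability at most $(3/4)^{t\sigma/2}$. The number of clauses in the refutation is consequently at least
$$(4/3)^{t\sigma/2}\ge N^{\sigma/(10\kappa)}\ge N^c.\qquad\square$$
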